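# Person-by-Person Optimality in Two-Player Systems with Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-player output-feedback problem of Lessard and Lall is partially nested, is convex in the Youla parameter, and has a unique optimal controller. We ask whether a stabilizing rational controller that neither player can improve alone must be that optimum. Under the standard assumptions, we prove a dichotomy. Either it must, or the costs of such equilibria take every value above the optimum, with at most finitely many exceptions. The second case is generic. Every equilibrium is the best controller that also stabilizes an uncosted system, built from the unstable poles that the two players duplicate. If the cost and noise channels have no zeros in the closed right half-plane, even a nonlinear unilateral deviation saves only a bounded total amount, whatever the horizon. Near an equilibrium whose first controller has no imaginary poles and has all its unstable poles duplicated, alternating best responses converge geometrically and conserve the unstable poles with which that controller starts.

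## 1 Introduction

Controllers for interconnected systems are often designed one at a time. One loop is redesigned while the others stay in place, and the work stops when no single redesign helps. For quadratic problems with nested information, one expects this stopping rule to be safe. We show that over an infinite horizon it is not, and we characterize the controllers at which it stops.

We work with the two-player problem of Lessard and Lall [1]. The plant and the controller have the form

$$
G=\begin{bmatrix}G_{11}&0\\G_{21}&G_{22}\end{bmatrix},\qquad
K=\begin{bmatrix}K_{11}&0\\K_{21}&K_{22}\end{bmatrix}.
$$

Player 1 chooses $K_{11}$, Player 2 chooses $K_2=\begin{bmatrix}K_{21}&K_{22}\end{bmatrix}$, and both want to minimize the same $\mathcal H_2$ cost. We call a stabilizing controller an *equilibrium* if it is person-by-person optimal, meaning that neither player can lower the cost alone while keeping the loop stable.

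Our main result, Theorem 5, may be paraphrased as follows. Under the assumptions of [1], either the optimal controller is the only equilibrium, or equilibria exist at all but finitely many cost levels above the optimum. A simple matrix inequality, satisfied by almost every plant, forces the second case. When $G_{11}$ has full column rank, the first case occurs exactly when Player 2 has a dominant strategy.

The cause is a feature of the controller found in [1], in which Player 2 runs a copy of Player 1's estimator. Suppose a copied mode is unstable. It stays bounded only because the first loop has a zero at the same point. Player 1 cannot move that zero without destabilizing the copy, and Player 2 has no reason to discard the copy while Player 1 uses the original. The players can be held in this way at poles unrelated to the optimum.

We use the stability notion of [1], which permits such copies. The optimal controller itself can contain them, and the effect is also visible on finite horizons, where no stability notion is involved.

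Section 2 states the problem, and Section 3 describes the moves open to each player. The main result is in Section 4. Section 5 gives an example and treats nonlinear deviations and best-response iteration. Section 6 proves the main result, and Section 7 concludes.

### 1.1 Prior work

Radner [2] proved that stationarity implies optimality in static teams with a convex differentiable cost, under a local finiteness hypothesis. The hypothesis was relaxed in [3]. Ho and Chu [4] reduced finite partially nested teams to static ones. Our equilibria escape these results because some arbitrarily small unilateral deviations have infinite cost.

The closest work is that of Sanjari, Başar and Yüksel [5]. For teams with finitely many stages, they show that person-by-person optimality need not survive a policy-dependent static reduction, and they give convexity and regularity conditions under which it does. For games with different costs, a similar failure appears in [6], and a continuum of equilibria caused by shared actions appears in [7]. Our players have one convex cost and do not observe each other's actions.

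The solution in [1] has finite-horizon and $N$-player counterparts [8, 9]. Its derivation uses person-by-person optimality with blocks of the *Youla parameter* held fixed. That is a different notion from ours, and nothing here conflicts with [1]. Best responses with the other player's *controller* held fixed are studied for zero-sum games in [10], where convergence is observed numerically. Internal stability of controllers split between two stations is treated in [11].

We know of no earlier classification of the equilibria of this problem. The tools we use are classical: coprime and spectral factorization [12], alternating projections [13], and the Tarski–Seidenberg theorem [14].

## 2 Preliminaries

Transfer matrices are real rational unless stated otherwise, and $Y^*(s)=Y(-s)^{\mathsf T}$. *Stable* means in $\mathcal{RH}_\infty$. An *unstable pole* is a pole in the open right half-plane $\mathbb C_+$. The *unstable part* of $Y$ is the sum of its principal parts at such poles, and $\nu(Y)$ is the McMillan degree of that part.

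Multiplying by a stable matrix, or adding one, cannot increase $\nu$. For a coprime factorization, $\nu$ is the number of zeros in $\mathbb C_+$ of the determinant of the denominator. We write $E_1=[I\ \ 0]^{\mathsf T}$ and $E_2=[0\ \ I]^{\mathsf T}$, and $\mathcal Q$ for the block-lower-triangular matrices in $\mathcal{RH}_2$.

### 2.1 Problem statement

The plant $P$ has the minimal realization

$$
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w .
$$

The matrices $A,B_2,C_2$ are block-lower-triangular, with nonempty blocks $A_{jl},B_{jl},C_{jl}$. We write $G=P_{22}$, and $k_1$ for the dimension of $y_1$. Throughout, we make the assumptions of [1].

* **A1.** $D_{12}^{\mathsf T}D_{12}>0$ and $D_{21}D_{21}^{\mathsf T}>0$.
* **A2.** $(C_{jj},A_{jj},B_{jj})$ is stabilizable and detectable for $j=1,2$.
* **A3.** For $s$ on the imaginary axis, $\begin{bmatrix}A-sI&B_2\\C_1&D_{12}\end{bmatrix}$ has full column rank and $\begin{bmatrix}A-sI&B_1\\C_2&D_{21}\end{bmatrix}$ has full row rank.

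A controller is *admissible* if it is block-lower-triangular, strictly proper, and stabilizes $P$. Its cost is

$$
J(K)=\|P_{11}+P_{12}K(I-GK)^{-1}P_{21}\|_2^2 .
$$

By [1], there is a unique minimizer $K^\circ$. We denote its cost by $J^\circ$.

An admissible $K$ is an *equilibrium* if no admissible controller that differs from it in only one block row has smaller cost. A strategy $K_2$ is *dominant* if it is an admissible best response to every strictly proper $K_{11}$ that stabilizes $G_{11}$. The number of *duplicated* unstable poles of $K$ is

$$
\operatorname{dup}(K)=\nu(K_{11})+\nu(K_2)-\nu(K).
$$

### 2.2 Parameterization

We recall the parameterization in [1, Section 3], written with coprime factors. Choose block-diagonal $K_d,L_d$ such that $A+B_2K_d$ and $A+L_dC_2$ are Hurwitz. Define

$$
\begin{bmatrix}M&U_0\\N&V_0\end{bmatrix}
=I+\begin{bmatrix}K_d\\C_2\end{bmatrix}(sI-A-B_2K_d)^{-1}\begin{bmatrix}B_2&-L_d\end{bmatrix}
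=\begin{bmatrix}\tilde V_0&-\tilde U_0\\-\tilde N&\tilde M\end{bmatrix}^{-1}.
$$

All eight factors are stable and block-lower-triangular, and $G=NM^{-1}=\tilde M^{-1}\tilde N$. Admissible controllers correspond bijectively to $Q\in\mathcal Q$ through $K=UV^{-1}=\tilde V^{-1}\tilde U$, where

$$
U=U_0+MQ,\quad V=V_0+NQ,\quad \tilde U=\tilde U_0+Q\tilde M,\quad \tilde V=\tilde V_0+Q\tilde N .
$$

The double Bézout identity gives

$$
M-KN=\tilde V^{-1},\qquad V\tilde M-N\tilde U=I,\qquad N\tilde V=V\tilde N. \tag{1}
$$

By triangularity, the same identities hold for the diagonal blocks.

The closed loop is $T_{11}+T_{12}QT_{21}$, with stable $T_{12}=P_{12}M$ and $T_{21}=\tilde MP_{21}$. The matrices $\Pi=T_{12}^*T_{12}$ and $\Sigma=T_{21}T_{21}^*$ are positive definite on the imaginary axis, including infinity. The optimality condition in [1, Section 6] states that

$$
J(K)=J^\circ+\|Q-Q^\circ\|_E^2,\qquad\text{where }\|X\|_E=\|T_{12}XT_{21}\|_2 . \tag{2}
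$$

Orthogonality of parameters will refer to this norm.

Let $\operatorname{vec}X$ list the free entries of a block-lower-triangular $X$. Let $\Phi$ be the matrix, in these coordinates, of the map sending $X$ to the block-lower-triangular part of $\Pi X\Sigma$. It is positive definite on the extended axis, so $\Phi=W^*W$ with $W$ and $W^{-1}$ stable. Then $\|X\|_E=\|W\operatorname{vec}X\|_2$.

## 3 Unilateral deviations in triangular systems

Fixing Player 2's controller does not fix the second row of $Q$. The discrepancy is described by the *reaction*

$$
R=\tilde V_{21}\tilde V_{11}^{-1}.
$$

**Lemma 1.** *Let $K$ and $K'$ have parameters $Q$ and $Q+X$, and let $R$ be the reaction of $K$.*

1. *$K'_{11}=K_{11}$ if and only if $X_{11}=0$.*
2. *$K'_2=K_2$ if and only if $X_{22}=0$ and $X_{21}=RX_{11}$.*
3. *$\nu(R)=\operatorname{dup}(K)$.*

**Proof.** By (1), $(K'-K)V'=(M-KN)X=\tilde V^{-1}X$. The block rows of $\tilde V^{-1}$ are $[\tilde V_{11}^{-1}\ \ 0]$ and $\tilde V_{22}^{-1}[-R\ \ I]$. This gives the first two statements.

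Since $K_2=E_2^{\mathsf T}\tilde V^{-1}\tilde U$ and $E_2^{\mathsf T}\tilde V^{-1}=E_2^{\mathsf T}M-K_2N$, we have $\nu(K_2)=\nu(E_2^{\mathsf T}\tilde V^{-1})$. If $R=Y_1^{-1}Y_2$ is left coprime, then so is $E_2^{\mathsf T}\tilde V^{-1}=(Y_1\tilde V_{22})^{-1}[-Y_2\ \ Y_1]$. Hence $\nu(K_2)=\nu(R)+\nu(K_{22})$. Finally, $\det\tilde V=\det\tilde V_{11}\det\tilde V_{22}$ gives $\nu(K)=\nu(K_{11})+\nu(K_{22})$. ∎

Player 1 may therefore change $Q_{11}$ only in ways that keep $RX_{11}$ stable. We express this restriction as the task of stabilizing an extra system.

**Definition 2.** A *phantom* of order $d\ge0$ is a real controllable pair $\varphi=(\Lambda,\Gamma)$, with $\Lambda\in\mathbb R^{d\times d}$ and $\Gamma\in\mathbb R^{d\times k_1}$, such that the spectrum of $\Lambda$ lies in $\mathbb C_+$. An admissible $K$ *holds* $\varphi$ if

$$
(sI-\Lambda)^{-1}\Gamma\,(I-G_{11}K_{11})^{-1}\begin{bmatrix}I&G_{11}\end{bmatrix}
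$$

is stable. A phantom is *feasible* if some admissible controller holds it.

In words, the system $\dot\theta=\Lambda\theta+\Gamma y_1$ must respond stably to signals injected into the first loop. It does not enter the cost.

For stable $Y$, let $\ell_\varphi(Y)$ be the sum of the residues of $(sI-\Lambda)^{-1}\Gamma Y(s)$ at the eigenvalues of $\Lambda$. If $Y=fY_0$ with $f$ scalar and $Y_0$ constant, then $\ell_\varphi(Y)=f(\Lambda)\Gamma Y_0$. By linearity, the unstable part of $(sI-\Lambda)^{-1}\Gamma Y$ is $(sI-\Lambda)^{-1}\ell_\varphi(Y)$.

We have $(I-G_{11}K_{11})^{-1}[I\ \ G_{11}]=V_{11}[\tilde M_{11}\ \ \tilde N_{11}]$, and the last factor has a stable right inverse. Therefore

$$
K\text{ holds }\varphi\iff \ell_\varphi(V_{11})=0. \tag{3}
$$

**Lemma 3.** *Suppose $\varphi$ is feasible. Then $X\mapsto\ell_\varphi(N_{11}X_{11})$ maps $\mathcal Q$ onto $\mathbb R^{d\times k_1}$. Among the controllers that hold $\varphi$, there is a unique one of least cost, denoted $K^\varphi$. Nearby phantoms are feasible, and the parameter $Q^\varphi\in\mathcal H_2$ is continuous in $\varphi$.*

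**Proof.** Let $K$ hold $\varphi$. For $Y\in\mathcal{RH}_2$, (1) gives $Y=V_{11}\tilde M_{11}Y-N_{11}\tilde U_{11}Y$, and $\ell_\varphi$ annihilates the first term. By controllability, $\ell_\varphi$ maps $\mathcal{RH}_2$ onto $\mathbb R^{d\times k_1}$. This proves surjectivity.

By (2) and (3), we seek the $X=Q-Q^\circ$ of least norm with $\ell_\varphi(N_{11}X_{11})=-\ell_\varphi(V^\circ_{11})$. These are $dk_1$ independent linear conditions on values and derivatives of $X$ in $\mathbb C_+$. Their Riesz representers are rational. They are continuous in $\varphi$, because $\ell_\varphi$ is a contour integral. The solution is a linear combination of the representers, found by inverting their Gram matrix. ∎

Each admissible $K$ carries a phantom of its own. Take a minimal realization $C(sI-\Lambda)^{-1}\Gamma$ of the unstable part of $\tilde V_{21}K_{11}$, and set $\varphi_K=(\Lambda,\Gamma)$.

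**Lemma 4.** *The phantom $\varphi_K$ has order $\operatorname{dup}(K)$, and $K$ holds it. The controller with parameter $Q+X$ holds $\varphi_K$ if and only if $RX_{11}$ has no unstable pole.*

**Proof.** Put $Z=\tilde V_{21}K_{11}$. Then $Z=R\tilde U_{11}$ and, by (1), $R=\tilde V_{21}M_{11}-ZN_{11}$. So $\nu(Z)=\nu(R)$.

For stable $Y$, observability of $(C,\Lambda)$ shows that $ZY$ has no unstable pole exactly when $\ell_{\varphi_K}(Y)=0$. Since $ZV_{11}=\tilde V_{21}U_{11}$ is stable, $K$ holds $\varphi_K$. The parameter $Q+X$ then holds it exactly when $ZN_{11}X_{11}$ has no unstable pole. This matrix differs from $-RX_{11}$ by a stable one. ∎

## 4 Main result

For admissible $K$, define the rational matrix

$$
\Xi(K)=E_2^{\mathsf T}(I-KG)(P_{12}^*P_{12})^{-1}G^*E_1
=E_2^{\mathsf T}\tilde V^{-1}\Pi^{-1}E_1N_{11}^* . \tag{4}
$$

The two expressions agree by (1), because $G=NM^{-1}$ and $N^*E_1=E_1N_{11}^*$. We write $\Xi\ne0$ when it is not identically zero.

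**Theorem 5.** *Suppose A1–A3 hold.*

*(i) An admissible $K$ is an equilibrium if and only if $K=K^{\varphi_K}$. In particular, an equilibrium with $\operatorname{dup}(K)=0$ is optimal.*

*(ii) Let $\varphi=(\Lambda,\Gamma)$ be feasible. If the matrix $\tilde VE_1$ of $K^\varphi$ has full column rank at every eigenvalue of $\Lambda$, then $K^\varphi$ is an equilibrium.*

*(iii) Either $K^\circ$ is the only equilibrium, or every number in $[J^\circ,\infty)$, with at most finitely many exceptions, is the cost of an equilibrium.*

*(iv) The second alternative holds if $\operatorname{dup}(K^\circ)>0$ or $\Xi(K^\circ)\neq0$. In particular, it holds if*

$$
E_2^{\mathsf T}(D_{12}^{\mathsf T}D_{12})^{-1}E_1\,(C_{11}B_{11})^{\mathsf T}\ne0. \tag{5}
$$

*(v) If $G_{11}$ has full column normal rank, the first alternative holds if and only if Player 2 has a dominant strategy.*

The proof is in Section 6. Condition (5) holds on an open dense set of full measure among state-space data of any given dimensions. It requires neither the plant nor the optimal controller to be unstable.

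## 5 Structure of the equilibria

### 5.1 An example

Consider the stable plant

$$
\begin{aligned}
\dot x_1&=-7x_1+u_1-6w_1,&y_1&=x_1+w_1,&z_1&=u_1-6x_1,\\
\dot x_2&=-x_2+u_2,&y_2&=x_2+w_2,&z_2&=u_2-u_1 .
\end{aligned}
$$

It satisfies A1–A3, and we take $K_d=L_d=0$. Player 2's best response is always to copy Player 1, so that $K_2=[K_{11}\ \ 0]$ and $z_2=0$.

Let $Y$ and $Z$ be the closed-loop maps from $w_1$ to $y_1$ and $z_1$. They satisfy

$$
Z=(s+1)Y-(s-5),
$$

and $Z$ ranges over all of $\mathcal{RH}_2$ as $Q_{11}$ does. Hence $J^\circ=0$, attained by $K^\circ_{11}=-36/(s-5)$.

For $p>0$, holding the phantom $(p,1)$ means $Y(p)=0$, or $Z(p)=5-p$. The solution of least norm is

$$
Z=\frac{2p(5-p)}{s+p},\qquad J=2p(p-5)^2 .
$$

The two entries of $\tilde VE_1$ are $1+Q_{11}G_{11}$ and $Q_{11}G_{11}$, which never vanish together. By Theorem 5(ii), every $p>0$ gives an equilibrium. Every nonnegative number is thus an equilibrium cost.

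Now let the players take turns, starting from $K=0$. Player 1 first solves an LQG problem with cost $(u_1-6x_1)^2+u_1^2$. The solution is $K_{11}=-12/(s-1)$, which Player 2 copies. The reaction then has a pole at $1$, so any admissible move by Player 1 preserves $Y(1)=0$. Player 2 copies the pole again, and the argument repeats. The cost never falls below $32$.

### 5.2 Nonlinear deviations and finite horizons

An equilibrium has so far been compared only with stabilizing rational controllers. We now remove that restriction.

Let $w$ be white Gaussian noise of unit intensity. Start the plant and both players' controllers from zero states, and put $J_T=\mathbb E\int_0^T|z|^2\,dt$. A *causal deviation* of Player 2 is any mean-square integrable input that is progressively measurable with respect to the uncontrolled measurement $P_{21}w$. For Player 1, we use $E_1^{\mathsf T}P_{21}w$. This is the usual description of causal strategies, since each player can subtract the effect of the inputs from its measurements. The other player keeps its feedback law.

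**Theorem 6.** *Suppose the rank conditions in A3 hold throughout the closed right half-plane, and let $K$ be an equilibrium. There is a constant $C$, independent of $T$, such that no causal deviation of either player lowers $J_T$ by more than $C$. If both players switch to $K^\circ$, they save $(J(K)-J^\circ)T+O(1)$.*

**Proof.** Let $\delta$ denote the change in a signal caused by the deviation, and put $v=\delta u-K_d\,\delta x$. Then $\delta u=Mv$, $\delta y=Nv$ and $\delta z=T_{12}v$. By (1), the block row of $\tilde V^{-1}v$ belonging to the other player vanishes.

If Player 2 deviates, this says $v_1=0$, and we set $L=E_2$ and $F=T_{21}$. If Player 1 deviates, it says $v_2=Rv_1$. In that case we take a right coprime factorization $R=Y_2Y_1^{-1}$ and set $L=\begin{bmatrix}Y_1\\Y_2\end{bmatrix}$ and $F=E_1^{\mathsf T}T_{21}$.

In both cases $v=Lh$, with $h$ adapted to $r=Fw$. Indeed, $r$ carries the same information as the player's uncontrolled measurement, because $\tilde M$ is triangular and causally invertible.

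Put $H=T_{12}L$. By hypothesis, $H$ has a stable left inverse and $F$ has a stable right inverse. Their restrictions to $L^2[0,T]$ therefore satisfy $H_T^*H_T\ge cI$ and $F_TF_T^*\ge cI$, with $c>0$ independent of $T$.

Let $T_{\rm cl}$ be the closed loop of $K$. By Lemma 1, the player can change it to $T_{\rm cl}+H\Delta F$ for any $\Delta\in\mathcal{RH}_2$. Since $K$ is an equilibrium,

$$
H^*T_{\rm cl}F^*\in\mathcal H_2^\perp. \tag{6}
$$

Let $\psi=H_T^*z$, where $z$ is the equilibrium output. Let $\eta,\tau,\beta$ be the impulse responses of $H,T_{\rm cl},F$, including their feedthrough terms. For $t'<t$, the cross-covariance of $\psi(t)$ and $r(t')$ is

$$
\kappa(t,t')=\int_t^T\!\!\int_0^{t'}\eta(a-t)^{\mathsf T}\,\tau(a-b)\,\beta(t'-b)^{\mathsf T}\,db\,da .
$$

If the ranges are extended to $a\in[t,\infty)$ and $b\in(-\infty,t']$, the integral vanishes by (6). The impulse responses decay exponentially, so for some $\alpha,C'>0$,

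$$
|\kappa(t,t')|\le C'\bigl(e^{-\alpha(T-t')}+e^{-\alpha t}\bigr).
$$

The square of this bound has an integral over $0<t'<t<T$ that is bounded independently of $T$.

Let $\hat\psi(t)$ be the conditional expectation of $\psi(t)$ given $r$ on $[0,t]$. The covariance operator of that observation is at least $cI$, so

$$
\mathbb E|\hat\psi(t)|^2\le c^{-1}\int_0^t|\kappa(t,t')|^2\,dt'.
$$

Hence $\mathbb E\|\hat\psi\|^2\le C''$ for all $T$. Since $h$ is adapted, the change in $J_T$ is

$$
\mathbb E\|H_Th\|^2+2\,\mathbb E\langle h,\hat\psi\rangle\ \ge\ -C''/c .
$$

The last claim follows from $J_T(K)=J(K)T+O(1)$, which holds for every admissible $K$. ∎

Under this hypothesis, our equilibria are person-by-person optimal for the long-run average cost among all causal strategies.

### 5.3 Best-response iteration

Call an admissible $K$ *regular* if $K_{11}$ has no imaginary poles and $\operatorname{dup}(K)=\nu(K_{11})$. By Lemma 1, this means that $\tilde V_{11}$ is nonsingular on the imaginary axis and $\tilde VE_1$ has full column rank on the closed right half-plane. Every admissible controller with stable $K_{11}$ is regular, as is $K^\circ$ in Section 5.1.

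We measure distances between parameters in the Sobolev norm $\|X\|_2+\|dX/ds\|_2$. This norm dominates a multiple of the $\mathcal H_\infty$ norm, and multiplication is continuous in it.

**Theorem 7.** *Let $\bar K$ be a regular equilibrium. From every admissible $K^0$ sufficiently close to $\bar K$, the alternating best responses exist and are unique. They converge geometrically to $K^{\varphi}$ with $\varphi=\varphi_{K^0}$, and this limit is an equilibrium. The first controller has the same unstable poles in every iterate and in the limit.*

*In particular, if $K^\circ$ is regular, the iteration converges to $K^\circ$ from all nearby controllers if and only if $K_{11}^\circ$ is stable.*

**Proof.** For regular $K$, the matrix $\tilde VE_1$ has a stable left inverse. By Lemma 1, the players' moves are then the rational elements of

$$
\mathcal X_1(Q)=\{\tilde VE_1\Delta E_1^{\mathsf T}:\Delta\in\mathcal H_2\},\qquad
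\mathcal X_2=\{E_2\Delta:\Delta\in\mathcal H_2\}.
$$

The sum of these spaces is direct and closed. It is $\mathcal X(Q)=\{X:X_{11}\in\tilde V_{11}\mathcal H_2\}$.

Use the coordinates $x=W\operatorname{vec}(Q-Q^\circ)$. Each of the three spaces has the form $L\mathcal H_2$, where $L$ is stable, affine in $Q$, and of full column rank on the extended axis. Let $\mathsf P_+$ be the Riesz projection, and factor $L^*L=O^*O$ with $O^{\pm1}$ stable. The orthogonal projection onto $L\mathcal H_2$ is

$$
L(\mathsf P_+L^*L)^{-1}\mathsf P_+L^*=LO^{-1}\,\mathsf P_+\,(LO^{-1})^*. \tag{7}
$$

It preserves rational functions. Call the three projections $\mathsf P_1(Q)$, $\mathsf P_2$ and $\mathsf P(Q)$. One round of best responses sends $x$ to $(I-\mathsf P_2)(I-\mathsf P_1(Q))x$.

Put $\mathsf T(Q)=(I-\mathsf P_2)(I-\mathsf P_1(Q))\mathsf P(Q)$. Since the sum is direct and closed, the two subspaces meet at a positive angle. So $\mathsf T(\bar Q)$ has norm $\rho<1$ on $\mathcal H_2$ [13].

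The operator $\mathsf P_+$ commutes with differentiation, and the multipliers in (7) have bounded derivatives. Thus $\|(\mathsf T(\bar Q)x)'\|_2\le\rho\|x'\|_2+C\|x\|_2$. For small $\alpha>0$, it follows that $\mathsf T(\bar Q)$ is a strict contraction in the norm $\|x\|_2+\alpha\|x'\|_2$, which we now use.

At $\bar Q$, the operator $\mathsf P_+L^*L$ has the inverse $O^{-1}\mathsf P_+(O^*)^{-1}$, which is bounded in this norm. By the first expression in (7), the projections are norm-continuous in $Q$ near $\bar Q$. Choose a ball $\mathcal B$ about $\bar Q$ on which $\|\mathsf T(Q)\|\le\rho'<1$, all controllers are regular, and $\det\tilde V_{11}$ has a constant number of zeros in $\mathbb C_+$. The last condition is available by Rouché's theorem.

Write $x^0=f+g^0$ with $g^0=\mathsf P(Q^0)x^0$. Since $\bar K$ is an equilibrium, $\mathsf P(\bar Q)\bar x=0$. So $g^0$ is small when $Q^0$ is near $\bar Q$.

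Suppose that $Q^t\in\mathcal B$, that $\mathcal X(Q^t)=\mathcal X(Q^0)$, and that $x^t=f+g^t$ with $g^t\in\mathcal X(Q^0)$ and $\|g^t\|\le\|g^0\|$. Then $x^{t+1}=f+\mathsf T(Q^t)g^t$, so $\|g^{t+1}\|\le\rho'\|g^t\|$ and $Q^{t+1}\in\mathcal B$. Also $Q^{t+1}_{11}=Q^t_{11}+\tilde V^t_{11}\Delta$ for some $\Delta\in\mathcal{RH}_2$, which gives

$$
\tilde V_{11}^{t+1}=\tilde V^t_{11}(I+\Delta\tilde N_{11}).
$$

The determinants of $\tilde V_{11}^{t+1}$ and $\tilde V_{11}^t$ have equally many zeros in the closed right half-plane. Hence $I+\Delta\tilde N_{11}$ has a stable inverse. The space $\mathcal X$ and the unstable poles of $K_{11}$ are unchanged, which completes the induction.

The limit $f$ is rational, and the same argument shows that it has the same space $\mathcal X$ and the same unstable poles. It is orthogonal to $\mathcal X$, so it is an equilibrium. It minimizes the cost over $Q^0+\mathcal X(Q^0)$, so by Lemma 4 it is $K^{\varphi}$.

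Now take $\bar K=K^\circ$. If $K^\circ_{11}$ is stable, then $\varphi$ is empty for nearby $K^0$, and the limit is $K^\circ$. Otherwise start from $K^\circ(s-\epsilon)$. For small $\epsilon>0$ this controller is admissible and close to $K^\circ$, but its first block has different unstable poles. ∎

## 6 Proofs

### 6.1 Characterization of the equilibria

**Proof of Theorem 5, Part (i).** By (2), $K$ is an equilibrium exactly when $Q-Q^\circ$ is orthogonal to the moves of both players. By Lemma 1, those moves span the $X\in\mathcal Q$ for which $RX_{11}$ is stable.

This span is dense among the $X\in\mathcal Q$ for which $RX_{11}$ merely has no unstable pole. To see this, multiply such an $X$ by

$$
\prod_j\frac{s-\mathrm i\omega_j}{s-\mathrm i\omega_j+\epsilon},
$$

where $\mathrm i\omega_j$ runs over the imaginary poles of $RX_{11}$ with multiplicity. The result lies in the span and tends to $X$ as $\epsilon\downarrow0$, by dominated convergence.

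By Lemma 4, $K$ is therefore an equilibrium exactly when it has least cost among the controllers that hold $\varphi_K$. If $\operatorname{dup}(K)=0$, every admissible controller holds $\varphi_K$. ∎

**Proof of Theorem 5, Part (ii).** Let $K=K^\varphi$, and suppose $RX_{11}$ has no unstable pole. Put $h=\tilde V_{11}^{-1}X_{11}$, so that

$$
\tilde VE_1h=\begin{bmatrix}X_{11}\\RX_{11}\end{bmatrix}.
$$

The rank condition makes $h$ analytic at the eigenvalues of $\Lambda$. By (1), $N_{11}X_{11}=V_{11}\tilde N_{11}h$, and $(sI-\Lambda)^{-1}\Gamma V_{11}$ is stable. So $\ell_\varphi(N_{11}X_{11})=0$.

Thus every controller that holds $\varphi_K$ also holds $\varphi$. Hence $K=K^{\varphi_K}$, and Part (i) applies. ∎

### 6.2 Phantoms with distinct poles

Call a phantom *simple* if it is feasible and $\Lambda$ has distinct eigenvalues. After diagonalizing $\Lambda$, we may write it as a list $(p_j,c_j)$, $j=1,\dots,d$, closed under conjugation. Here $p_j\in\mathbb C_+$, and $c_j$ is a row vector. Condition (3) reads $c_jV_{11}(p_j)=0$ for all $j$. By Lemma 3 and interpolation, such a list with distinct $p_j$ is feasible exactly when every $a_j=c_jN_{11}(p_j)$ is nonzero.

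Let $\mathcal A_j$ be the matrix of $\operatorname{vec}X\mapsto(a_jX_{11})^{\mathsf T}$, and put

$$
b_j=\bigl(c_jV^\circ_{11}(p_j)\bigr)^{\mathsf T},\qquad
\Omega(s,p)=\frac{W(s)^{-1}W(p)^{-\mathsf T}}{s+p}.
$$

The functionals $X\mapsto\mathcal A_j\operatorname{vec}X(p_j)$ are represented by the columns of $\Omega(s,\bar p_j)\mathcal A_j^*$. Since the list is closed under conjugation, we obtain

$$
\operatorname{vec}(Q^\varphi-Q^\circ)(s)=\sum_l\Omega(s,p_l)\mathcal A_l^{\mathsf T}\lambda_l,
\qquad
\sum_l\mathcal A_j\Omega(p_j,p_l)\mathcal A_l^{\mathsf T}\lambda_l=-b_j . \tag{8}
$$

The matrix of this linear system is an invertible Gram matrix with its columns permuted. The cost is $J(K^\varphi)=J^\circ-\sum_j\lambda_j^{\mathsf T}b_j$.

These formulas contain no complex conjugates. They define rational functions of the list in $\mathbb C^{d(1+k_1)}$, and they are symmetric under permutations of its entries.

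We first add a pair of poles close to the imaginary axis.

**Lemma 8.** *Let $\varphi$ be simple, possibly empty, and let $K=K^\varphi$. Let $c$ be a real row vector and $\omega>0$ a frequency with $a=cN_{11}(\mathrm i\omega)\ne0$. Form $\varphi_\sigma$ by appending $(\sigma\pm\mathrm i\omega,c)$ to $\varphi$. Then $Q^{\varphi_\sigma}\to Q^\varphi$ in $\mathcal H_2$ as $\sigma\downarrow0$.*

*Suppose also that $\tilde V(\mathrm i\omega)$ is invertible and $\Xi(K)(\mathrm i\omega)c^{\mathsf T}\ne0$. Then for small $\sigma$, the matrix $\tilde VE_1$ of $K^{\varphi_\sigma}$ has full column rank at $\sigma+\mathrm i\omega$.*

**Proof.** Put $p_\pm=\sigma\pm\mathrm i\omega$, and write the two new unknowns in (8) as $2\sigma\mu_\pm$. As $\sigma\downarrow0$, we have $2\sigma\Omega(p_\pm,p_\mp)\to\Phi(\pm\mathrm i\omega)^{-1}$. All other entries in the two rescaled block columns tend to zero.

The limiting matrix is block triangular. It is invertible because the old system and $\mathcal A\Phi(\mathrm i\omega)^{-1}\mathcal A^*$ are invertible, where $\mathcal A$ is the matrix associated with $a$. So the old unknowns converge to their old values, and $\mu_\pm$ converge. Since $\|2\sigma/(s+p_\pm)\|_2^2=2\sigma$, the first claim follows.

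From now on, evaluate quantities belonging to $K$ at $\mathrm i\omega$. The same limit gives $Q^{\varphi_\sigma}(p_+)\to Q+X$, where

$$
\Phi\operatorname{vec}X\in\operatorname{range}\mathcal A^*,\qquad aX_{11}=-cV_{11}.
$$

These two conditions determine $X$. They are satisfied by

$$
X=-g\,cV_{11}E_1^{\mathsf T},\qquad
g=\frac{\Pi^{-1}E_1a^*}{aE_1^{\mathsf T}\Pi^{-1}E_1a^*}.
$$

Indeed, $aE_1^{\mathsf T}g=1$, and the block-lower-triangular part of $\Pi X\Sigma$ is a multiple of $E_1a^*(cV_{11}\Sigma_{11})E_1^{\mathsf T}$.

By (1), $cV_{11}\tilde N_{11}=a\tilde V_{11}$. The matrix in the second claim therefore tends to

$$
\tilde VE_1+X\tilde NE_1=(I-g\,aE_1^{\mathsf T})\,\tilde VE_1 .
$$

The first factor is a projection whose kernel is spanned by $g$. The product is thus injective unless $E_2^{\mathsf T}\tilde V^{-1}g=0$. By (4), that vector is a nonzero multiple of $\Xi(K)c^{\mathsf T}$. ∎

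Lemma 8 verifies the rank condition at one pole only. Symmetry supplies the others. The *type* of a list specifies which entries are real and which form conjugate pairs.

**Lemma 9.** *Suppose $\Xi(K^\varphi)\neq0$ for some simple phantom $\varphi$ of order $d$. Then, among the simple phantoms of order $d+2$ of any given type, those satisfying the rank condition of Theorem 5(ii) are dense.*

**Proof.** Choose a real $c$ with $\Xi(K^\varphi)c^{\mathsf T}\ne0$. Then all but finitely many $\omega>0$ meet the hypotheses of Lemma 8. So some maximal minor of $\tilde V(p_j)E_1$, for one index $j$, is a nonzero rational function of the list of length $d+2$.

By permutation symmetry, the same is true for every $j$. The product of these minors is a nonzero rational function, and it is finite at every simple list. The lists of a given type lie in a real form of $\mathbb C^{(d+2)(1+k_1)}$, and a nonzero polynomial cannot vanish on an open subset of a real form. ∎

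### 6.3 The dichotomy

It remains to obtain the hypothesis of Lemma 9 from a single suboptimal equilibrium.

**Lemma 10.** *There is a finite set $\mathcal Z$, independent of $K$, that contains all unstable poles of $R$ whenever $\Xi(K)=0$.*

**Proof.** Put $S=\Pi^{-1}E_1N_{11}^*$. The matrix $E_1^{\mathsf T}NS=N_{11}(\Pi^{-1})_{11}N_{11}^*$ has the same column space as $N_{11}$ on the imaginary axis, and hence over the rational functions. Choose a rational $Y$ with $E_1^{\mathsf T}NSY=N_{11}$. Then $B=E_1-SY$ satisfies $E_1^{\mathsf T}NB=0$.

If $\Xi(K)=0$, then $[-R\ \ I]S=0$ by (4). Using (1) and $E_1^{\mathsf T}NB=0$, we find

$$
-R=\begin{bmatrix}-R&I\end{bmatrix}B
=\tilde V_{22}E_2^{\mathsf T}(M-KN)B
=\bigl(\tilde V_{22}E_2^{\mathsf T}M-\tilde U_{22}E_2^{\mathsf T}N\bigr)B .
$$

The first factor in the last expression is stable. Take $\mathcal Z$ to be the set of poles of $B$. ∎

**Lemma 11.** *If $K$ is an equilibrium with $\operatorname{dup}(K)>0$, then $\Xi(K^\varphi)\neq0$ for some simple phantom $\varphi$ of order $\nu(K_{11})$.*

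**Proof.** Take $\psi=(\Lambda,\Gamma)$ from a minimal realization of the unstable part of $K_{11}$. As in Lemma 4, a controller $K'$ holds $\psi$ exactly when $K_{11}V'_{11}$ has no unstable pole. So $K$ holds $\psi$, and every controller that holds $\psi$ also holds $\varphi_K$. By Theorem 5(i), $K=K^\psi$.

Choose $\Lambda_n\to\Lambda$ with distinct eigenvalues, none in $\mathcal Z$, and put $\psi_n=(\Lambda_n,\Gamma)$. By Lemma 3, $\psi_n$ is simple for large $n$, and $Q^{\psi_n}\to Q$ locally uniformly in $\mathbb C_+$. We mark quantities belonging to $K^{\psi_n}$ with a superscript $n$.

The reaction $R$ has an unstable pole $p_0$. Fix a closed disc in $\mathbb C_+$, centered at $p_0$, that contains no other eigenvalue of $\Lambda$. The zeros of $\det\tilde V_{11}$ in $\mathbb C_+$ are the eigenvalues of $\Lambda$, with multiplicity.

Each eigenvalue of $\Lambda_n$ is a zero of $\det V^n_{11}$. It is also a zero of $\det\tilde V^n_{11}$, since both matrices are coprime denominators of $K^n_{11}$. By Hurwitz's theorem, $\det\tilde V^n_{11}$ has no other zeros in the disc for large $n$.

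On the boundary of the disc, $R^n\to R$ uniformly. Since $R$ has a pole inside, so does $R^n$ for large $n$. That pole is an eigenvalue of $\Lambda_n$, so it is not in $\mathcal Z$. By Lemma 10, $\Xi(K^{\psi_n})\ne0$. ∎

**Proof of Theorem 5, Parts (iii) and (iv).** The optimal controller is an equilibrium, and any other equilibrium has $\operatorname{dup}(K)>0$ by Part (i). Also, $\lim_{s\to\infty}s\,\Xi(K^\circ)(s)$ is the negative of the matrix in (5).

It therefore suffices to prove the second alternative when $\Xi(K^\circ)\neq0$, or when some equilibrium $K$ has $\operatorname{dup}(K)>0$. The hypothesis of Lemma 9 holds with $d=0$ in the first case, and with $d=\nu(K_{11})$ in the second. In both cases $N_{11}\ne0$, by (4). Put $e=d+2$.

*Suppose $e$ is even.* Let $\mathcal O$ be the set of simple lists consisting of $e/2$ conjugate pairs. Parameterized by the entries in the upper half-plane, it is a connected open set with a proper complex analytic subset removed. So it is connected.

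Applying the first claim of Lemma 8 repeatedly, starting from the empty list, shows that the cost has infimum $J^\circ$ on $\mathcal O$.

The cost is also unbounded on $\mathcal O$. Fix $c$ with $cN_{11}\neq0$, and let one entry $(p,c)$ tend to infinity along $\operatorname{Re}p=1$. The constraint is

$$
c\bigl((V_0)_{11}(p)+N_{11}(p)Q_{11}(p)\bigr)=0 .
$$

Here $(V_0)_{11}(p)\to I$ and $N_{11}(p)\to0$, while $\|Q_{11}(p)\|\le\|Q\|_2/\sqrt2$. Hence $\|Q\|_2\to\infty$.

The cost is continuous on $\mathcal O$, so it takes every value in $(J^\circ,\infty)$. By Lemma 9, the costs of the lists that satisfy the rank condition are dense in that interval.

*Suppose $e$ is odd.* We claim that there are simple phantoms of order one with cost arbitrarily close to $J^\circ$.

If $N_{11}(0)\ne0$, choose a real $c$ with $cN_{11}(0)\ne0$. For small $p>0$, the phantom $(p,c)$ is held by $Q^\circ+2pX_p/(s+p)$, where $X_p$ is a constant matrix that stays bounded as $p\downarrow0$. The excess cost is $O(p)$.

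If $N_{11}(0)=0$, then $V_{11}(0)$ does not depend on $Q$, and it is invertible by (1). Since $V_{11}(\infty)=I$, the sign of $\det V_{11}(0)$ fixes the parity of $\nu(K_{11})$ for all admissible controllers. As $d$ is odd, so is $\nu(K^\circ_{11})$. Thus $cV^\circ_{11}(p)=0$ for some real $p>0$ and real $c\ne0$. This phantom has cost $J^\circ$, and the claim is proved.

Now let one real entry range over a small ball about such a phantom, and append $(e-1)/2$ conjugate pairs. The argument for even $e$ applies to this connected set. Again the costs of the lists that satisfy the rank condition are dense in $(J^\circ,\infty)$.

In either case, the simple lists of length $e$ that satisfy the rank condition form a semialgebraic set, on which the cost is a rational function. By the Tarski–Seidenberg theorem, their costs form a finite union of points and intervals. Being dense in $[J^\circ,\infty)$, this union omits only finitely many points of it. By Part (ii), each of these costs belongs to an equilibrium. ∎

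### 6.4 Dominant strategies

**Proof of Theorem 5, Part (v).** Player 2's best response is unique, by (2) and Lemma 1. If a dominant strategy exists, it is therefore the second row of every equilibrium, including $K^\circ$. Player 1 can then pass from any equilibrium to $K^\circ$ alone. So every equilibrium has cost $J^\circ$ and equals $K^\circ$.

Conversely, suppose $K^\circ$ is the only equilibrium, and let $R$ be its reaction. By Part (iv), $\Xi(K^\circ)=0$ and $\nu(R)=0$. Since $N_{11}^*$ has full row normal rank, (4) gives $[-R\ \ I]\Pi^{-1}E_1=0$. Equivalently,

$$
\Pi^{-1}E_1=\begin{bmatrix}I\\R\end{bmatrix}(\Pi^{-1})_{11}.
$$

Multiplying by $E_2^{\mathsf T}\Pi$ gives $R=-\Pi_{22}^{-1}\Pi_{21}$. Thus $R$ has no imaginary poles, and it is stable.

For any $X_{11}\in\mathcal{RH}_2$, put $X=\begin{bmatrix}I\\R\end{bmatrix}X_{11}E_1^{\mathsf T}$. By Lemma 1, the controller with parameter $Q^\circ+X$ has second row $K^\circ_2$. Its first block ranges over all strictly proper controllers that stabilize $G_{11}$. Since $E_2^{\mathsf T}\Pi X=0$, the matrix $X$ is orthogonal to every move of Player 2. By (2), $K_2^\circ$ is a best response, so it is dominant. ∎

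## 7 Summary

Under the assumptions of [1], person-by-person optimality certifies optimality when the players duplicate no unstable pole. Without that restriction, either there is just one equilibrium, or equilibria occur at all but finitely many cost levels above the optimum. The second case is generic. Each equilibrium is the best controller that holds the phantom formed by its own duplicated poles.

When the cost and noise channels have no zeros in the closed right half-plane, the equilibria also withstand nonlinear and time-varying deviations in average cost. Near a regular equilibrium, alternating best responses cannot move the unstable poles of the first controller. In particular, a regular optimum with an unstable first controller does not attract all nearby starting points.

We have not determined whether the finitely many exceptional cost values ever occur. The convergence result is local, and the behavior of the iteration from arbitrary starting points remains open.
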